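# Recommendation Below the Rank: Column Space Recovery from at Most $r$ Entries per Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study column space recovery for an $N\times t$ matrix of rank $r$ plus noise of level $\sigma$, when only $k\le r$ entries of each column may be observed. For a left factor with random rows, fixed $r\ge3$ and $2\le k\le r$, we determine the number of columns needed for error $\epsilon$, up to a factor $N^{o(1)}$. With active sampling it is $N(1+\tau^2/\epsilon^2)$, where $\tau=\max\{\sigma,N^{-(k-1)/(r-k+1)}\}$. A budget below the rank therefore acts like additional noise, which vanishes as the number of rows grows. With uniformly random sampling the answer is $N/\epsilon^2$ for $k<r$, and $N\max\{\epsilon,\tau\}/\epsilon^2$ for $k=r$. The active strategy works by sampling nearly dependent rows.

## 1 Introduction

A survey may draw on thousands of questions while each respondent answers only two or three. Suppose that the answers are driven by $r$ latent traits. The matrix of all potential answers, with $N$ questions as rows and $t$ respondents as columns, then has approximate rank $r$, and we would like to learn its column space.

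Kim and Bayati [6] pose this problem with a fixed budget of $k$ entries per column, and analyze alternating minimization for $k\ge r+1$. They spend at least $r$ entries on the traits of each respondent. Their active rule chooses the best-conditioned rows for this purpose, and their analysis of random sampling has to exclude badly conditioned subsets. In return, the $\epsilon^{-2}$ term in their sample complexity is proportional to the noise variance.

If $k\le r$, no column can be checked against a candidate subspace, because a generic subspace fits any $k$ entries exactly. The known methods estimate covariances instead. Their guarantees require order $N/\epsilon^2$ columns even without noise. This raises two questions. Is the benefit of low noise really lost when the budget drops to the rank or below? And which rows should an active strategy choose?

In this work we show that much of the benefit survives, and that the strategy should choose badly conditioned subsets. Put

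$$\delta_N=N^{-\frac{k-1}{r-k+1}},\qquad \tau=\max\{\sigma,\delta_N\}.$$

We prove upper and lower bounds that match up to a factor $N^{o(1)}$:

| Budget | Active sampling | Uniformly random sampling |
|---|---|---|
| $2\le k<r$ | $N(1+\tau^2/\epsilon^2)$ | $N/\epsilon^2$ |
| $k=r$ | $N(1+\tau^2/\epsilon^2)$ | $N\max\{\epsilon,\tau\}/\epsilon^2$ |

In particular, if $\sigma\ge N^{-1/(r-1)}$, then two actively chosen entries per column are as good as $r+1$, up to that factor.

### 1.1 Related Works

One line of work estimates the covariance matrix from incomplete columns [2, 10]. Gonen et al. [4] show that two entries per column suffice and one does not. The results closest to ours are those of Cao, Liang and Valiant [3] and Zhang et al. [19] on one-sided matrix completion from a bounded number of entries per column. In our normalization, all these guarantees need at least order $N/\epsilon^2$ columns at $\sigma=0$. Pavez and Ortega [12] adapt the probabilities with which individual rows are sampled. Our gain comes from choosing which rows are observed together.

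A second line uses more measurements per column than the rank. It includes [6], the conditions for unique completion in [13], and adaptive completion with some fully observed columns [8]. Saad-Falcon, Ancelin and Romberg [15] separate adaptive from nonadaptive sensing for one eigenvector, using two arbitrary linear measurements per column. Least singular values over all row subsets of a random matrix are studied, for phase retrieval, in [18]. We know of no earlier analysis of the gain from nearly dependent subsets when $k\le r$.

Several of our tools come from elsewhere. Using similar rows is the idea behind nearest-neighbor collaborative filtering [9], and our routine for $k=2$ is a form of localization from distances [5]. Recovering points from linear relations among them recalls locally linear embedding [14]. Averaging random relations recalls self-correction in linearity testing [1]. We also use a degree induction in the style of [7], and an Assouad-type lower bound [17].

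### 1.2 Organization

Section 2 gives the model, Section 3 the algorithms, and Section 4 the theorems. Section 5 explains the proofs and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\Delta\|_\infty=\max_i|\Delta_i|$ for the largest row norm. For a linear map on $\mathbb R^{N\times r}$, the norms $\|\cdot\|_{2\to2}$ and $\|\cdot\|_{\infty\to\infty}$ are induced by $\|\cdot\|_F$ and $\|\cdot\|_\infty$. We set

$$q=k-1,\qquad d=r-k+1,\qquad \lambda=N^{-\gamma/8}.$$

Here $\gamma>0$ is an arbitrarily small fixed exponent, which we may take to be at most $1/r$. Constants $c,C$ depend only on $r,k,\gamma$ and the constant $C_0$ below. The symbol $\tilde O$ also hides a constant power of $\log N$. Throughout, $N$ exceeds a sufficiently large constant.

### 2.1 Assumptions

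We use a low rank plus noise model, as in [6].

**Assumption 2.1 (Columns).** Given $X\in\mathbb R^{N\times r}$, the columns are independent copies of $y=Xw+\sigma z$, with $0\le\sigma\le1$. Here $z\sim\mathcal N(0,I_N)$ is independent of $w$. The vector $w$ is centered, with $\mathbb Eww^T=I_r$ and $\mathbb E|w|^4\le C_0$.

**Assumption 2.2 (Rows).** The rows $x_i$ of $X$ are independent, and $C_0^{-1}\le|x_i|\le C_0$. The directions $u_i=x_i/|x_i|$ have a common density $p$ with respect to the uniform law on the sphere. It is $C_0$-Lipschitz and at least $C_0^{-1}$.

We write $p_i=p(u_i)$, and $U$ for the column space of $X$. The algorithms know $r$, $\sigma$ and $C_0$, but neither $p$ nor the row norms. An unknown covariance $B$ of $w$, with eigenvalues bounded above and below, is covered by replacing $X$ with $XB^{1/2}$.

A strategy observes column $m$ on a set $S_m$ of $k$ rows, and finally returns an $r$-dimensional subspace $\hat U$. An *active* strategy may choose $S_m$ using the observations from earlier columns. A *passive* strategy chooses all the sets independently of $X$ and the columns. *Uniform* sampling is the passive strategy with independent uniformly random sets.

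## 3 Algorithms

To "estimate a mean" always means to apply median of means (Fact C.1) to fresh columns. A uniformly sampled set is put in random order and assigned to its first index. An algorithm stops with an arbitrary output if it exhausts its columns or a step is undefined.

**Initialization.** Take $\lceil N\log^6N\rceil$ uniformly sampled columns, and keep the first two indices $(i,j)$ of each. Let $V\in\mathbb R^{N\times r}$ hold the top $r$ left singular vectors of the average of $N(N-1)y_iy_je_ie_j^T$. This is done once.

> **Subroutine 1: Pairs$(\kappa,\beta)$**
> 1. For each $i$, with $j\ne i$ uniform, estimate the mean of $N^{-1/2}\big((N-1)y_iy_jV_j+(y_i^2-\sigma^2)V_i\big)$ to accuracy $c\kappa$, with failure probability $\beta/N$. Let $F$ have these estimates as rows.
> 2. Return $FK^{-1/2}$, where $K$ is the symmetric part of $V^TF/\sqrt N$.

**Measuring a relation.** Let $\hat X$ be an estimate, let $\delta>0$, and let $a\in\mathbb R^N$ have at most $k$ nonzero entries. One column yields

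$$\Xi(a,y)=\frac{v}{2\delta^2}\Big((a^Ty)^2-\sigma^2|a|^2-|v|^2\Big),\qquad v=\hat X^Ta. \tag{1}$$

We use it only when $|v|\le2\delta$, so that $a$ is an approximate linear relation among the rows.

**Weights on relations.** Let $k\ge3$. Fix a smooth probability density $\chi$ supported in $[1,2]$. Fix a smooth radial probability density $\phi$ supported in the unit ball of $\mathbb R^r$, with covariance $c_\phi I$. Let $c_r$ be half the surface area of the unit sphere. Define

$$\omega_x(a_0,g)=\chi(a_0)\langle x,\nabla\phi(g)\rangle-\chi'(a_0)\phi(g).$$

A *tuple* $\mathbf j=(j_0,\dots,j_q)$ consists of distinct indices, and $\mathcal T_i$ is the set of tuples with $j_0=i$. Given a tuple, we identify $a\in\mathbb R^k$ with $\sum_la_le_{j_l}$. Put $g_l=a_lx_{j_l}$ and $v=\sum_{l=0}^qg_l$, and define the signed weight

$$\psi(\mathbf j,a)=\zeta(\mathbf j)\,\frac{\phi(v/\delta)}{c_\phi\delta^r}\;\omega_{x_{j_0}}(a_0,g_1)\prod_{l=2}^{q-1}\phi(g_l)\prod_{l=1}^{q}\frac{c_r|x_{j_l}|^r|a_l|^{r-1}}{p_{j_l}}. \tag{2}$$

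The cutoff is $\zeta=\min\{1,(\mathrm{vol}/\lambda-2)_+\}$, where $\mathrm{vol}(\mathbf j)$ is the $q$-dimensional volume spanned by $x_{j_0},x_{j_2},\dots,x_{j_q}$. Define two linear maps on $\mathbb R^{N\times r}$:

$$(L\Delta)_i=\operatorname*{avg}_{\mathbf j\in\mathcal T_i}\int\psi(\mathbf j,a)\frac{vv^T}{\delta^2}\Delta^Ta\,da,\qquad(\Pi\Delta)_i=\frac rN\sum_j\frac{\langle x_i,x_j\rangle}{p_j|x_j|^2}\Delta_j .$$

The algorithm uses $\hat\psi,\hat L,\hat\Pi$, given by the same formulas with $\hat X$ and $\hat p_j$. Here $\hat p_j$ is the fraction of the directions $\hat u_i$ within distance $\lambda$ of $\hat u_j$, divided by the uniform measure of a cap of radius $\lambda$.

> **Subroutine 2: Refine$(\hat U,\eta,\beta)$, for $k\ge3$**
> 1. Set $\delta=\lambda^{-2}\max\{\eta,\tau\}$ and $\kappa=\lambda\eta/\delta$.
> 2. Project the columns of Pairs$(\kappa,\beta)$ onto $\hat U$. Call the result $\hat X$.
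> 3. Put $m(\mathbf j)=\int|\hat\psi(\mathbf j,a)|\,da$. Let $\pi_i$ be the law on $\mathcal T_i$ proportional to $m$ for active sampling, and the uniform law otherwise.
> 4. For each $i$, estimate the mean of
> $$\frac{m(\mathbf j)}{|\mathcal T_i|\,\pi_i(\mathbf j)}\operatorname{sign}\hat\psi(\mathbf j,a)\;\Xi(a,y)$$
> to accuracy $\lambda\eta$, with failure probability $\beta/N$. Each copy uses a new $\mathbf j\sim\pi_i$ and a new $a$ with density $|\hat\psi(\mathbf j,\cdot)|/m(\mathbf j)$. Let $G$ have these estimates as rows.
> 5. Return the column space of $\hat X+(\hat L+\hat\Pi)^{-1}G$.

> **Algorithm 1: BelowRank$(\epsilon)$**
> 1. Compute $V$, and set $\epsilon'=c\epsilon$.
> 2. If $\max\{\epsilon,\tau\}\ge\lambda^3$, or if sampling is uniform and $k<r$, return the column space of Pairs$(\epsilon',1/N)$.
> 3. If $k=2$, return the output of the trilateration routine of Section A.3.
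> 4. Put $\eta_s=2^s\epsilon'$, and let $J$ be the largest integer with $\eta_J\le\lambda^3$. Let $\hat U$ be the column space of Pairs$(\eta_J,1/N)$.
> 5. For $s=J,\dots,1$, replace $\hat U$ by Refine$(\hat U,\eta_s,2^{-s}/N)$. Return $\hat U$.

**Active Sampling.** The weight $m(\mathbf j)$ vanishes unless the least singular value of the $k$ estimated rows is at most $\delta$. A better estimate identifies more nearly dependent tuples, and these in turn give a better estimate.

**Practical Considerations.** A round evaluates $O(N^k)$ integrals in $k$ dimensions and solves one linear system. The algorithm is designed to establish the exponents. We have not optimized its constants or tested it numerically.

## 4 Theoretical Results

**Budget per column.** Unless stated otherwise, $r\ge3$ and $2\le k\le r$ are fixed.

**Subspace Recovery Metric.** The error is $\sin\theta(\hat U,U)$, the sine of the largest principal angle. Probabilities include the draw of $X$. The required size of $N$ does not depend on $\epsilon$ or $\sigma$, so the results allow $t\to\infty$ with $N$ fixed.

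### 4.1 Active Sampling

**Theorem 4.1 (Active sampling, upper bound).** Suppose Assumptions 2.1 and 2.2 hold. For every $\epsilon\in(0,1]$, Algorithm 1 with active sampling achieves $\sin\theta(\hat U,U)\le\epsilon$ with probability at least $0.99$, using at most

$$N^{1+\gamma}\left(1+\frac{\tau^2}{\epsilon^2}\right)$$

columns.

The lower bounds hold already in the *spherical model*, where the rows are uniform on the unit sphere and $w$ is standard Gaussian.

**Theorem 4.2 (Active sampling, lower bound).** In the spherical model, let $\epsilon\le c$. Every active strategy that achieves $\sin\theta(\hat U,U)\le\epsilon$ with probability at least $0.9$ from $t$ columns has

$$t\ge cN\left(1+\frac{\tau^2}{\epsilon^2}\right).$$

For each fixed $k>r$, the same holds with $\tau=\sigma$.

**Comparison with larger budgets.** If $\sigma\ge\delta_N$, Theorem 4.1 matches the lower bound for every fixed budget above the rank, up to $N^\gamma$. If $\sigma=0$ and $t\ge 2N^{1+\gamma}$, the optimal error is $\delta_N\sqrt{N/t}$, up to the same factor. For $3k>r+3$, this error decreases as the number of rows increases.

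**Comparison with covariance estimation.** Take $r=5$, $k=4$ and $\sigma=0$. Then $N^{1+o(1)}$ actively sampled columns give error $N^{-3/2}$. The covariance guarantees in Section 1.1 need order $N^4$ columns for that error. By Theorem 4.4, every passive strategy needs at least $cN^4/\log N$.

### 4.2 Uniformly random sampling

Write $\bar\tau=\max\{\epsilon,\tau\}$.

**Theorem 4.3 (Random sampling, upper bound).** Suppose Assumptions 2.1 and 2.2 hold. For every $\epsilon\in(0,1]$, Algorithm 1 with uniform sampling achieves $\sin\theta(\hat U,U)\le\epsilon$ with probability at least $0.99$. It uses $\tilde O(N/\epsilon^2)$ columns if $k<r$, and at most $N^{1+\gamma}\bar\tau/\epsilon^2$ columns if $k=r$.

**Theorem 4.4 (Passive sampling, lower bound).** In the spherical model, let $\epsilon\le c$. Every passive strategy that achieves $\sin\theta(\hat U,U)\le\epsilon$ with probability at least $0.9$ from $t$ columns has

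$$t\ge\frac{cN}{\epsilon^2}\times\begin{cases}1,&k\le r-2,\\ 1/\log(2/\bar\tau),&k=r-1,\\ \bar\tau,&k=r.\end{cases}$$

Thus at $k=r$ even uniform sampling improves on the covariance guarantees. Its error decays like $N/t$, rather than $\sqrt{N/t}$, until it reaches $\tau$.

## 5 Ideas of the Proof

Suppose $x_i$ lies within distance $\delta$ of the span of $k-1$ other rows. Those entries then predict $y_i$ up to an error of order $\delta+\sigma$, although they do not determine $w$. A given set of $k-1$ rows has this property with probability of order $\delta^{r-k+1}$. There are about $N^{k-1}$ sets, so the best distance is about $\delta_N$. This count gives the lower bounds.

For the upper bounds, a relation $a$ measures a component of $\Delta^Ta$, where $\Delta$ is the current error. The difficulty is that all rows in the relation are uncertain. Learning a few reference rows first would cost $\epsilon^{-2}$ columns, which can far exceed the bound in Theorem 4.1.

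We therefore correct all rows together. The function $\omega_x$ is a derivative along a direction that preserves $a_0x+g_1$. Integration by parts then cancels the errors of the other rows, except for a term linear in $x_i$. A linear term does not change the column space.

This cancellation holds in expectation. At the finest scale, each row belongs to only $N^{O(\gamma)}$ usable tuples, and the tuples are dependent. When $k\ge3$, however, any two positions of a tuple leave a third position free. Its randomness gives concentration of $L$ in operator norm.

## 6 Conclusion

With random rows and active sampling, a budget $2\le k\le r$ costs the same number of columns, up to $N^{o(1)}$, as noise of level $N^{-(k-1)/(r-k+1)}$. Passive sampling can be polynomially worse. We leave open the removal of the $N^{o(1)}$ factor, the dependence on $r$, and the cases of unknown $\sigma$ and arbitrary rows.

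## A Main Proofs

We analyze the subroutines first and then prove the theorems. Two supporting lemmas are in Appendix B, and the standard inequalities are in Appendix C.

Put $\ell_*=\lceil8/\gamma\rceil$. For $0\le\ell\le\ell_*$, put $n_\ell=\min\{N,\lceil\lambda^{-\ell-1}\rceil\}$ and $h_\ell=(\log^2N/n_\ell)^{1/(r-1)}$. With probability $1-o(1)$ the rows have the following properties.

- **(R1)** $\|\frac rN\sum_ju_ju_j^T/p_j-I\|\le\lambda$. In particular, $\sigma_r(X)\ge c\sqrt N$.
- **(R2)** For every $j$, the fraction of directions within distance $\lambda\pm\lambda^2$ of $u_j$, divided by the measure of a cap of radius $\lambda$, is $p_j+O(\lambda)$.
- **(R3)** For every $\ell$, each unit vector is within $h_\ell$ of one of $u_1,\dots,u_{n_\ell}$.

Property (R1) follows from Chebyshev's inequality. Property (R2) follows from the Lipschitz condition and Chernoff's bound, since $N\lambda^{r+1}\ge\sqrt N$. For (R3), a fixed cap of radius $h_\ell/2$ is missed with probability at most $e^{-c\log^2N}$, and we take a union bound over a net. We assume (R1)–(R3) in Sections A.1–A.4.

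Call an $r$-dimensional subspace *$\eta$-accurate* if it contains the columns of some $F$ with $\|F-X\|_\infty\le\eta$. By (R1), its error is then at most $\|F-X\|/\sigma_r(X)\le C\eta$. It therefore suffices to return an $\epsilon'$-accurate subspace.

### A.1 Initialization

**Lemma A.1.** With probability $1-o(1)$, the matrix $V$ has the following property. For $\kappa\le1$, Pairs$(\kappa,\beta)$ uses $CN\kappa^{-2}\log(N/\beta)$ uniformly sampled columns. With probability $1-O(\beta)$, its output $\tilde X$ satisfies $\|\tilde X-XO\|_\infty\le\kappa$ for some orthogonal $O$.

*Proof.* Let $\hat C$ be the average that defines $V$, taken over $t_0=\lceil N\log^6N\rceil$ columns. Its mean is $XX^T$ with the diagonal removed. Given the sampled pairs, the largest observed $y_i^2y_j^2$ has mean $O(\log^2N)$. The largest number of occurrences of an index has mean $O(t_0/N)$. Fact C.3 gives

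$$\mathbb E\|\hat C-\mathbb E\hat C\|^2\le CN^3\log^3N/t_0=o(N^2).$$

Also $\|(I-VV^T)XX^T\|\le2\|\hat C-XX^T\|$. Hence the angle between $V$ and $U$ is $o(1)$ with probability $1-o(1)$. The singular values of $M=X^TV/\sqrt N$ then lie in $[c,C]$.

The statistic for row $i$ has mean $M^Tx_i$. Its second moment is at most $C$, because $\sum_j|V_j|^2=r$. By Fact C.1, $\|F-XM\|_\infty\le c\kappa$, and so $\|K-M^TM\|\le c\kappa$. The claim follows with $O=M(M^TM)^{-1/2}$, if the constant in the subroutine is small enough. ∎

### A.2 One round of refinement

**Lemma A.2.** Let $k\ge3$ and $\max\{\eta,\tau\}\le\lambda^3$. Suppose the conclusion of Lemma B.2 holds at $\delta=\lambda^{-2}\max\{\eta,\tau\}$. If $\hat U$ is $\eta$-accurate, then Refine$(\hat U,\eta,\beta)$ is $(\eta/2)$-accurate with probability $1-O(\beta)$. The number of columns is

$$\tilde O(N\lambda^{-6})\log(N/\beta)\times\begin{cases}1+\tau^2/\eta^2&\text{for active sampling},\\ \max\{\eta,\tau\}/\eta^2&\text{for uniform sampling with }k=r.\end{cases}$$

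*Proof.* The parameters satisfy $\sigma\le\delta\le\lambda$, $\eta\le\lambda^2\delta$ and $\eta\le\kappa\le\lambda^3$.

*Step 1: alignment.* Let $\tilde X$ be the output of Pairs, and replace $X$ by the matrix $XO$ of Lemma A.1, keeping the numbers $p_j$. This preserves $XX^T$, properties (R1)–(R3), and the conclusion of Lemma B.2, since (2) is invariant under rotations.

Take $F$ spanning $\hat U$ with $\|F-X\|_\infty\le\eta$. Then $\hat X=FM$, where

$$M=F^+\tilde X=I+F^+(\tilde X-F)=I+O(\kappa).$$

The matrix $\Delta=XM-\hat X$ satisfies $\|\Delta\|_\infty\le2\eta$. Also $\|\hat X-X\|_\infty\le C\kappa$, so (R2) gives $\hat p_j=p_j+O(\lambda)$.

*Step 2: comparing the weights.* Write $v=X^Ta$ and $\hat v=\hat X^Ta=M^Tv-\Delta^Ta$. Suppose that $\psi$ or $\hat\psi$ is nonzero at $(\mathbf j,a)$. Then $a$ is bounded, $a_0\in[1,2]$, and

$$|v|\le2\delta,\qquad|\hat v-v|\le C(\kappa\delta+\eta)\le C\lambda^2\delta,\qquad\mathrm{vol}(\mathbf j)\ge\lambda.$$

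The last inequality holds because vol is Lipschitz in the rows. The cutoff changes by $O(\kappa/\lambda)$.

Apart from the cutoff and the factor $\delta^{-r}\prod_{l\ge1}|a_l|^{r-1}$, the integrands are bounded Lipschitz functions of the rows, the $p_j$ and $v/\delta$. In the notation of Appendix B, it follows that

$$\|\hat H_l-H_l\|\le C\lambda\Phi,\qquad \|\hat H_l\|+m\le C\Phi. \tag{3}$$

Put $\mathcal E=I-\hat L-\hat\Pi$. We have $\|\hat\Pi-\Pi\|_{2\to2}\le C\lambda$. Lemma B.2, (3) and Fact C.4 give

$$\|\mathcal E\|_{2\to2}\le\lambda^{1/3},\qquad\|\mathcal E\|_{\infty\to\infty}\le C\log^2N.$$

Therefore $R=(\hat L+\hat\Pi)^{-1}=\sum_{s\ge0}\mathcal E^s$ exists, and

$$\|R\|_{\infty\to\infty}\le\sum_{s\ge0}\min\big\{(C\log^2N)^s,\ \sqrt N\lambda^{s/3}\big\}=\tilde O(1). \tag{4}$$

Here we used the second term of the minimum for $s\ge12/\gamma$.

*Step 3: the measurements.* By (3) and Lemma B.2, $\operatorname{avg}_{\mathcal T_i}m=\tilde O(1)$ for every $i$. By Lemma B.1, the statistic in line 4 has mean

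$$(\hat L\Delta)_i+\tilde O(\eta^2/\delta+\kappa\delta)=(\hat L\Delta)_i+\tilde O(\lambda\eta).$$

Thus $\|G-\hat L\Delta\|_\infty=\tilde O(\lambda\eta)$ with probability $1-O(\beta)$.

For active sampling, the second moment of the statistic is $\tilde O(\delta^2)$. For uniform sampling it is $\tilde O(\delta^2\max m)$, which is $\tilde O(\delta/\lambda)$ when $d=1$, by (9). Fact C.1 and Lemma A.1 give the stated numbers of columns.

*Step 4: the update.* We have $\hat\Pi\Delta=\hat XA$ for an $r\times r$ matrix with $\|A\|\le C\eta$. Since $(\hat XA)^Ta=A^T\hat v$, we have $\|\hat L(\hat XA)\|_\infty=\tilde O(\delta\eta)$. By (R1), $\|(I-\hat\Pi)(\hat XA)\|_\infty\le C\lambda\eta$. Hence $\|\mathcal E(\hat XA)\|_\infty=\tilde O(\lambda\eta)$.

Using $\Delta=R(\hat L\Delta+\hat XA)$ and $R=I+R\mathcal E$, we obtain

$$\hat X+RG=XM(I-A)+\Delta A-R\mathcal E(\hat XA)+R(G-\hat L\Delta).$$

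By (4), the last three terms have row norms $\tilde O(\lambda\eta)$. Multiplying on the right by the inverse of $M(I-A)=I+o(1)$ shows that the output is $(\eta/2)$-accurate. ∎

We will sum costs over rounds as follows. Let $\eta_s=2^s\epsilon''$, where $\epsilon''$ is a constant multiple of $\epsilon$, and suppose $\eta_J\le1$. For every $\tau'\ge N^{-r}$,

$$\sum_{s=1}^J(s+\log N)\left(1+\frac{\tau'^2}{\eta_s^2}\right)=\tilde O\left(1+\frac{\tau'^2}{\epsilon^2}\right). \tag{5}$$

Indeed, the terms containing $\tau'$ decay geometrically, and $J\le C\log N+\log_2(1+\tau'/\epsilon)$.

### A.3 Two entries per column

**Lemma A.3 (Trilateration).** Let $k=2$ and $\max\{\epsilon,\tau\}\le\lambda^3$. The active routine below returns an $\epsilon'$-accurate subspace with probability $1-o(1)$, using $\tilde O(N\lambda^{-6}(1+\tau^2/\epsilon^2))$ columns.

*Proof.* Let $C_1$ be a large constant and put $\epsilon_\ell=C_1^{\ell-\ell_*}\epsilon'$. At level $\ell$, the routine learns the first $n_\ell$ rows to accuracy $\epsilon_\ell$, in a common orthonormal frame.

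*Level zero.* Run Pairs$(\lambda,1/N)$. Let $B$ consist of the rows whose estimated directions are closest to the $r$ coordinate vectors. By (R3), $\sigma_r(X_B)\ge c$.

Each entry of $X_BX_B^T$ and of $X_Bx_i$ is the mean of a statistic $y_jy_{j'}-\sigma^2\mathbf 1_{j=j'}$ with bounded variance. So $(X_BX_B^T)^{-1/2}X_Bx_i$ can be estimated to accuracy $\eta$ from $C\eta^{-2}\log N$ columns, with failure probability $N^{-2}$. The matrix $(X_BX_B^T)^{-1/2}X_B$ is orthogonal, and we use it to fix the frame. In this way, estimate the first $n_0$ rows to accuracy $\epsilon_0$ and all other rows to accuracy $\lambda^3/2$.

*One step.* Suppose level $\ell$ is complete, $i>n_\ell$, and $|\hat x_i-x_i|\le\eta$ with $C_1\epsilon_\ell\le\eta\le\lambda^3$. Put $\delta=C_1\max\{\eta,\sigma,h_\ell\}$, which is $o(1)$. For each $l\le r$, choose $j\le n_\ell$ and $b\in\mathbb R$ so that $v_l=\hat x_i-b\hat x_j$ is as close as possible to $\delta e_l$. Then $|b|\le C$, and (R3) gives

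$$|v_l-\delta e_l|\le C(h_\ell+\epsilon_\ell)\le\delta/(2r).$$

Thus $W=\delta^{-2}\sum_lv_lv_l^T$ satisfies $\|W^{-1}\|\le4$.

Let $\Xi_l$ be the statistic (1) for $a=e_i-be_j$, evaluated on its own column. Lemma B.1 with $M=I$ gives

$$\mathbb E\Big[W^{-1}\sum_l\Xi_l\Big]=x_i-\hat x_i+O(\epsilon_\ell+\eta^2/\delta).$$

The implied constant does not depend on $C_1$, so the bias is at most $\eta/4$ for large $C_1$. The second moment is at most $C\delta^2$. Estimate this mean to accuracy $\eta/4$ and add it to $\hat x_i$. The new error is at most $\eta/2$.

*The next level.* For each $n_\ell<i\le n_{\ell+1}$, apply this step with $\eta=2^s\epsilon_{\ell+1}$, starting from the largest such value not exceeding $\lambda^3$ and ending at $s=1$. Allow failure probability $2^{-s}N^{-2}$ in each step. By (5), the level costs

$$\tilde O\left(n_{\ell+1}\Big(1+\frac{\sigma^2+h_\ell^2}{\epsilon^2}\Big)\right)$$

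columns. Since $n_{\ell+1}\le2n_\ell/\lambda$ and $r\ge3$,

$$n_{\ell+1}h_\ell^2=\tilde O\big(\lambda^{-1}n_\ell^{1-2/(r-1)}\big)=\tilde O(\lambda^{-1}N\delta_N^2).$$

Level zero costs $\tilde O(\lambda^{-1}\epsilon^{-2}+N\lambda^{-6})$, and $N\delta_N^2\ge1$. There are a constant number of levels, which proves the bound. ∎

### A.4 Proof of the upper bounds

*Proof of Theorems 4.1 and 4.3.* If Algorithm 1 stops in line 2, Lemma A.1 gives correctness with $\tilde O(N/\epsilon^2)$ columns. This proves Theorem 4.3 for $k<r$. If $\bar\tau\ge\lambda^3$, the same count is $\tilde O(N\lambda^{-6}\bar\tau^2/\epsilon^2)$. It satisfies the remaining bounds, because $\lambda^{-6}=N^{3\gamma/4}$ and $\bar\tau\le1$. Line 3 is covered by Lemma A.3.

Otherwise $k\ge3$. The algorithm uses $O(\log N)$ distinct values of $\delta$. They are deterministic and lie in $[\lambda^{-2}\delta_N,\lambda]$, so Lemma B.2 holds for all of them with probability $1-o(1)$. The failure probabilities of the rounds sum to $O(1/N)$. By Lemmas A.1 and A.2, the output is $\epsilon'$-accurate.

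For active sampling, (5) bounds the cost by $\tilde O(N\lambda^{-6}(1+\tau^2/\epsilon^2))$. For uniform sampling with $k=r$, we have $\max\{\eta_s,\tau\}/\eta_s^2\le C2^{-s}\bar\tau/\epsilon^2$. The cost is therefore $\tilde O(N\lambda^{-6}\bar\tau/\epsilon^2)$. ∎

### A.5 Proof of the lower bounds

*Proof of Theorems 4.2 and 4.4.* Consider a strategy with the stated success probability.

*Step 1: from subspaces to rows.* Let a subscript $2$ denote the last $\lceil N/2\rceil$ rows of a matrix. Among matrices with columns in $\hat U$, let $\tilde X$ minimize $\|\tilde X_2-X_2\|_F$.

With probability $1-o(1)$ we have $\sigma_r(X_2)\ge c\sqrt N$. Suppose also that the strategy succeeds. The projection $F$ of $X$ onto $\hat U$ satisfies $\|F-X\|_F\le\epsilon\sqrt N$, so $\sigma_r(F_2)\ge c\sqrt N$ for small $\epsilon$. Writing $\tilde X=FM$, we get $\|F_2(M-I)\|_F\le2\epsilon\sqrt N$. Hence $\|\tilde X-X\|_F\le C_2\epsilon\sqrt N$ for a constant $C_2\ge1$.

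Put $h=20C_2\epsilon$. At most $N/100$ rows then have $|\tilde x_i-x_i|\ge h/2$. So the probability of this event, averaged over $i\le N/2$, is at most $0.12+o(1)\le1/8$.

Fix $i\le N/2$. Form $X'$ by replacing $x_i$ with a uniformly random unit vector at distance exactly $h$ from it. The pair $(X,X')$ is exchangeable. Let $\mathrm{TV}_i$ be the total variation distance between the laws of the transcript under $X$ and $X'$. The estimate $\tilde x_i$ is the same function of the transcript in both cases, and it cannot be at distance less than $h/2$ from both candidates. Therefore $2\,\mathbb P(|\tilde x_i-x_i|\ge h/2)\ge1-\mathbb E\,\mathrm{TV}_i$, and

$$\operatorname*{avg}_{i\le N/2}\mathbb E\,\mathrm{TV}_i\ge3/4. \tag{6}$$

*Step 2: one column.* Only sets $S=B\cup\{i\}$ distinguish $X$ from $X'$, and $y_B$ has the same law under both. Let $\hat w$ and $Q$ be the conditional mean and covariance of $w$ given $y_B$. Given $y_B$, the entry $y_i$ is normal with mean $x_i^T\hat w$ and variance $s^2=\sigma^2+x_i^TQx_i$.

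The component of $w$ orthogonal to the rows in $B$ is independent of $y_B$. Thus

$$s^2\ge\sigma^2+\rho_B^2,\qquad\text{where }\rho_B=\operatorname{dist}(x_i,\operatorname{span}\{x_j:j\in B\}).$$

Also $Q\preceq I$ and $\mathbb E\hat w\hat w^T\preceq I$. Passing to $X'$ therefore changes $s$ by at most $h$, and changes the conditional mean by at most $h$ in $L^2$. The formula for the divergence between normal laws gives

$$\mathrm{KL}\le Ch^2/s^2\quad\text{if }s\ge2h. \tag{7}$$

The squared Hellinger distance is bounded, and is at most KL. It is thus at most $Ch^2/(s^2+h^2)$ for every $s$.

For $k\le r$ and fixed $B$, we have $\mathbb P(\rho_B\le\rho)\le C\rho^d$. There are at most $N^q=\delta_N^{-d}$ choices of $B$. For a small constant $c_1\le1$, the event $\mathcal G_i=\{\min_B\rho_B\ge c_1\delta_N\}$ therefore has probability at least $3/4$. On this event, $s\ge c_1\tau$ for all $B$. For $k>r$, take $\mathcal G_i$ to be the sure event and $\tau=\sigma$. By (6),

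$$\operatorname*{avg}_{i\le N/2}\mathbb E[\mathrm{TV}_i\mathbf 1_{\mathcal G_i}]\ge1/2. \tag{8}$$

*Step 3: active strategies.* Let $\nu_i(X)$ be the expected number of observations of row $i$, so that $\sum_i\nu_i\le kt$. The two transcripts can be coupled until row $i$ is first observed. Hence $\mathrm{TV}_i\le\nu_i$, and (6) gives $t\ge cN$. This suffices if $2h>c_1\tau$.

Otherwise, (7), the chain rule for KL and Pinsker's inequality give $\mathrm{TV}_i^2\le C\nu_ih^2/\tau^2$ on $\mathcal G_i$. Jensen's inequality and (8) yield $t\ge cN\tau^2/h^2$. This proves Theorem 4.2.

*Step 4: passive strategies.* Condition on the sets, which are independent of $X$. Given $X$, the columns are independent, so squared Hellinger distance is subadditive over them. On $\mathcal G_i$ we have $s^2+h^2\ge c(\rho_B^2+\bar\tau^2)$. Splitting into dyadic ranges of $\rho_B$ gives

$$\mathbb E\frac1{\rho_B^2+\bar\tau^2}\le C\Gamma,\qquad\Gamma=\begin{cases}1,&d\ge3,\\ \log(2/\bar\tau),&d=2,\\ 1/\bar\tau,&d=1.\end{cases}$$

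Total variation is at most a constant times Hellinger distance. Hence $\operatorname{avg}_i\mathbb E[\mathrm{TV}_i^2\mathbf 1_{\mathcal G_i}]\le Cth^2\Gamma/N$. Together with (8), this proves Theorem 4.4. ∎

## B Helpful Lemmas

**Lemma B.1 (One relation).** Let $XM=\hat X+\Delta$, with $\|M-I\|\le C\kappa\le1/2$. Suppose $\|a\|_1\le C$, $|\Delta^Ta|\le C\eta$ and $\max\{\eta,\sigma\}\le\delta$. If $v=\hat X^Ta$ has $|v|\le2\delta$, then

$$\mathbb E\,\Xi(a,y)=\frac{vv^T}{\delta^2}\Delta^Ta+O\Big(\frac{\eta^2}{\delta}+\kappa\delta\Big),\qquad\mathbb E|\Xi(a,y)|^2\le C\delta^2.$$

*Proof.* Since $M^TX^Ta=v+\Delta^Ta$,

$$\mathbb E(a^Ty)^2-\sigma^2|a|^2=|X^Ta|^2=|v|^2+2v^T\Delta^Ta+O(\eta^2+\kappa\delta^2).$$

Moreover, $\mathbb E(a^Ty)^4\le C(|X^Ta|^4+\sigma^4)\le C\delta^4$. Substitute these into (1). ∎

The next lemma concerns only the true rows. Choose a constant $K_0$ such that (2) vanishes outside $a\in[-K_0,K_0]^k$ whenever $\delta\le1$ and the row norms lie in $[1/(2C_0),2C_0]$. This is possible because $a_0,g_1,\dots,g_{q-1}$ and $v$ are bounded on the support of $\psi$, and hence so is $g_q$. Define

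$$H_l(\mathbf j)=\int\psi(\mathbf j,a)\,a_l\frac{vv^T}{\delta^2}\,da,\qquad\Phi_0(\mathbf j)=\delta^{-r}\int_{[-K_0,K_0]^k}\mathbf 1\{|v|\le2\delta\}\prod_{l=0}^q|a_l|^{r-1}\,da,$$

$$\Phi=\Phi_0\mathbf 1\{\mathrm{vol}\ge\lambda\},\qquad D=\max_{l,i}\ N^{-q}\sum_{\mathbf j:\,j_l=i}\Phi(\mathbf j).$$

Let $H_l^0$ be $H_l$ with the cutoff $\zeta$ replaced by $1$. Then $\|H_l\|\le C\Phi$ and $\|H_l^0\|\le C\Phi_0$.

**Lemma B.2 (The averaged relations).** Let $k\ge3$ and $\lambda^{-2}\delta_N\le\delta\le\lambda$. With probability $1-O(\log^{-2}N)$,

$$D\le\log^2N\qquad\text{and}\qquad\|L-(I-\Pi)\|_{2\to2}\le\lambda^{2/5}.$$

*Proof.* We show that $\mathbb ED\le C$ and $\mathbb E\|L-I+\Pi\|_{2\to2}=\tilde O(\sqrt\lambda)$. Markov's inequality then gives the lemma.

*Step 1: size of the weights.* Polar coordinates give, for every row $j$ and integrable $f$,

$$\mathbb E\int_{\mathbb R}f(bx_j)\frac{c_r|x_j|^r|b|^{r-1}}{p_j}\,db=\int_{\mathbb R^r}f(g)\,dg.$$

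Write $\mathbb E_l$ for expectation over the row in position $l$ only. Then

$$\mathbb E_l\Phi_0\le C\quad(0\le l\le q),\qquad\Phi\le C\lambda^{-1}\delta^{-d}\le C\lambda N^q. \tag{9}$$

The first bound follows from the polar identity, because $g_l$ must lie in a ball of radius $2\delta$. For the second, fix $a_1$. The other $q$ coefficients must lie in a set of measure at most $C\delta^q/\mathrm{vol}$, and $r-q=d$.

The volume is $|x_{j_0}|$ times a product of distances from successive rows to subspaces of dimension at most $q-1\le r-2$. Each reciprocal distance has bounded conditional mean, so $\mathbb E[1/\mathrm{vol}\mid x_{j_0}]\le C$. The volume does not involve position $1$. Applying $\mathbb E_1$ first and then Markov's inequality gives

$$\mathbb E\big[\Phi_0\mathbf 1\{\mathrm{vol}<3\lambda\}\mid x_{j_0}\big]\le C\lambda. \tag{10}$$

*Step 2: exact means.* We have $\omega_x=-(\partial_{a_0}-\langle x,\nabla_g\rangle)(\chi\phi)$. For smooth $f$, integration by parts gives

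$$\iint\omega_x\,a_0\,da_0\,dg=1,\qquad\iint\omega_x\,f(a_0x+g)\,da_0\,dg=0,\qquad\int\omega_x\,da_0=\langle x,\nabla\phi(g)\rangle. \tag{11}$$

Let $\bar H_l=\mathbb E[H_l^0\mid x_{j_0},x_{j_l}]$. By the polar identity, each row that is averaged out contributes a Lebesgue integral over its vector $g$.

If $l<q$, integrate over $g_q$ first. The factor $\phi(v/\delta)vv^T/(c_\phi\delta^{r+2})$ integrates to $I$. The first identity in (11) then gives $\bar H_0=I$. The second, with $f=1$, gives $\bar H_l=0$ for $2\le l<q$. The third gives

$$\bar H_1=\left(\int b\,\langle x_{j_0},\nabla\phi(bx_{j_1})\rangle\frac{c_r|x_{j_1}|^r|b|^{r-1}}{p_{j_1}}\,db\right)I=-\frac{r\langle x_{j_0},x_{j_1}\rangle}{p_{j_1}|x_{j_1}|^2}\,I.$$

For the last equality, write $\phi(g)=\varphi(|g|)$ and use $2c_r\int_0^\infty s^r\varphi'(s)\,ds=-r$.

If $l=q$, everything other than $\omega$ depends on $(a_0,g_1)$ only through $a_0x_{j_0}+g_1$. So $\bar H_q=0$, by the second identity in (11).

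In block form, $L=\sum_lT_l$, where

$$T_l=N\operatorname*{avg}_{\mathbf j}\ e_{j_0}e_{j_l}^T\otimes H_l(\mathbf j).$$

Define $\bar T_l$ in the same way from $\bar H_l$. We have shown that $\sum_l\bar T_l=I-\Pi+O(1/N)$ in operator norm. It remains to bound $\mathbb ED$ and $\mathbb E\|T_l-\bar T_l\|$.

*Step 3: degrees.* Choose disjoint sets $A_0,\dots,A_q$ of size $\lfloor N/k\rfloor$ uniformly at random. An average over all tuples is the expectation of the corresponding average over $A_0\times\dots\times A_q$. By convexity, it suffices to prove both bounds for averages over one fixed product of this kind.

Consider sums of $\Phi$ over the product, with $f$ positions free and the other indices fixed. Put

$$b_0=C\lambda N^q,\qquad b_f=CN^f+b_{f-1}\log^2N.$$

We claim that, for all $f\le q$, every such sum is at most $b_f$, outside an event of probability $N^Ce^{-\log^2N}$.

The case $f=0$ is (9). For $f\ge1$, choose a free position $l'$ and split the sum according to $j_{l'}$. Given the rows outside $A_{l'}$, the pieces are independent, and their means total at most $CN^f$ by (9). Apply Fact C.2 to the pieces truncated at $b_{f-1}$. The truncation changes nothing when the claim holds for $f-1$. A union bound over the polynomially many sums proves the claim.

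Solving the recursion gives

$$b_{q-1}=\tilde O(\lambda N^q),\qquad b_q\le CN^q.$$

All the sums are deterministically at most $N^C$, so the exceptional event is negligible in the expectations below. In particular, $\mathbb ED\le C$.

*Step 4: fluctuations.* We pass from $T_l$ to $\bar T_l$ by three replacements.

First choose a position $l'\notin\{0,l\}$, which is possible since $k\ge3$. Split $T_l=\sum_{j\in A_{l'}}Z_j$ according to $j_{l'}$. Given the rows outside $A_{l'}$, the $Z_j$ are independent.

Place the $Z_j$ side by side. By Step 3, the block norms in this matrix have row sums at most $CN^{-q}b_q$ and column sums at most $CN^{-q}b_{q-1}$. Fact C.4 gives $\|\sum_jZ_jZ_j^T\|=\tilde O(\lambda)$. The same argument applies to the transposes. By Fact C.3, replacing $H_l$ with $\mathbb E_{l'}H_l$ changes $T_l$ by $\tilde O(\sqrt\lambda)$ in expected norm.

Second, the new kernel is bounded by a constant, by (9). Given $x_{j_0}$ and $x_{j_l}$, its average over the remaining indices changes by at most $C/N$ when one other row changes. By Fact C.2 and a union bound, all these averages are within $N^{-1/2}\log N$ of their conditional means, except with probability $N^Ce^{-c\log^2N}$. Replacing the kernel with $\mathbb E[H_l\mid x_{j_0},x_{j_l}]$ therefore costs $\tilde O(N^{-1/2})$ in expected norm.

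Third, remove the cutoff. The kernel changes in norm by at most

$$e(\mathbf j)=C\,\mathbb E\big[\Phi_0\mathbf 1\{\mathrm{vol}<3\lambda\}\mid x_{j_0},x_{j_l}\big].$$

For $l=0$, the operator is block diagonal, and $e\le C\lambda$ by (10). For $l\ge1$, we have $e\le C$ by (9) and $\mathbb Ee\le C\lambda$ by (10). Each block of the change is bounded by $C/N$ times an average of values of $e$. Its expected squared Frobenius norm is therefore at most $C\lambda$.

Adding the three contributions gives $\mathbb E\|T_l-\bar T_l\|=\tilde O(\sqrt\lambda)$. ∎

## C Concentration Inequalities

**Fact C.1 (Median of means; see [11]).** Let $\xi\in\mathbb R^r$ satisfy $\mathbb E|\xi|^2\le s^2$, and let $\beta\le1/2$. The coordinatewise median of block means of $C\lceil s^2/\alpha^2\rceil\log(1/\beta)$ independent copies is within $\alpha$ of $\mathbb E\xi$ with probability at least $1-\beta$.

Under uniform sampling, $2Nn$ columns assign at least $n$ copies to every row, except with probability $Ne^{-n/4}$. This is at most $\beta$ when $n\ge4\log(N/\beta)$.

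**Fact C.2 (Chernoff and McDiarmid).** If $\xi_j\in[0,b]$ are independent and their means total at most $\mu$, then $\mathbb P(\sum_j\xi_j>2\mu+bs)\le e^{-s}$. If a function $f$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-2s^2/(nb^2)}$.

**Fact C.3 (Matrix Khintchine).** For independent random $n\times n$ matrices $Z_j$,

$$\mathbb E\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|^2\le C\log(2n)\ \mathbb E\max\Big\{\Big\|\sum_jZ_jZ_j^T\Big\|,\Big\|\sum_jZ_j^TZ_j\Big\|\Big\}.$$

This follows by symmetrizing and integrating the tail bound for matrix Rademacher series [16, Theorem 1.5].

**Fact C.4 (Schur test).** If the norms of the blocks of a matrix have row sums at most $a$ and column sums at most $b$, then its operator norm is at most $\sqrt{ab}$.
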